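# Fair Policy Targeting with Many Groups: The Statistical Cost of Doing No Harm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Welfare programs affect many overlapping groups. A policymaker may wish to treat them fairly without denying any group a benefit that costs the others nothing. We determine how much data this requires. The *harm* of a policy to a group is the largest gain the group could obtain from a Pareto improvement. We consider a randomized experiment with $n$ units, bounded outcomes, and $K\ge7$ groups whose population shares are bounded below. Policies are deterministic, with VC dimension at most $v\gtrsim\log(nK)$, and maximin regret must be at most $r$, where $\delta_n=\sqrt{v/n}\lesssim r\le1$. In the worst case over policy classes, the minimax expected harm to the most harmed group is of order $\min\{K\delta_n/r,\ 1/\log(r/\delta_n)\}$. Approximate Pareto optimality can therefore require exponentially large samples. The minimax expected harm to each given group is instead $(\delta_n/r)\min\{K,\ v,\ (r/\delta_n)^{2/3}\}$, up to a factor $\log^2n$. With many groups, this rate is attained by drawing the welfare weights at random.

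*Keywords:* Fairness, Pareto Optimality, Overlapping Groups, Treatment Rules, Minimax Rates.

## 1 Introduction

A rule that targets a welfare program affects people of different ages, genders, races and regions, and every intersection of these categories. Making the rule fairer can hurt some of these groups while helping none. Viviano and Bradic (2024) respond with the principle "first do no harm": choose the fairest policy among the Pareto optimal ones. For two groups, they estimate a policy with root-$n$ unfairness regret that nearly maximizes some weighted average of group welfares.

This paper asks whether the principle can be implemented when groups are numerous. One would expect so, since the welfare of $K$ large groups can be estimated uniformly from a sample that grows only with $\log K$. But most welfare weights are then small, and a policy can nearly maximize a weighted average while denying a lightly weighted group a large, costless benefit. We therefore measure efficiency directly. The *harm* $H_g(\pi)$ is the most that group $g$ could gain from a feasible change of policy that hurts no group.

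Our main result, Theorem 4.3, gives the minimax harm in randomized experiments with bounded outcomes and $K\ge7$ large groups. The worst case is over deterministic policy classes of VC dimension at most $v\gtrsim\log(nK)$. The policymaker tolerates maximin regret $r$, where $\delta_n=\sqrt{v/n}\lesssim r\le1$.

| Risk | Minimax rate |
|---|---|
| $\mathbb E[\max_gH_g(\hat\pi)]$ | $\min\{K\delta_n/r,\ 1/\log(r/\delta_n)\}$, up to constants |
| $\max_g\mathbb E[H_g(\hat\pi)]$ | $(\delta_n/r)\min\{K,\ v,\ (r/\delta_n)^{2/3}\}$, up to $\log^2n$ |

The first line shows that learning a Pareto optimal policy can be exponentially harder than estimating welfare. Consider $\sqrt n$ groups, each containing half the population. For some class of VC dimension $O(\log n)$, every rule has worst-case expected harm of order at least $1/\log n$ to the most harmed group.

The second line shows what can still be promised. In the same problem, every group's expected harm can be made $n^{-1/2}$ up to logarithms, because the VC dimension takes the place of the number of groups. Our rule draws a committee of groups at random, gives its members harmonic weights, and maximizes their welfare with a penalty that preserves fairness.

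The usual methods cannot deliver this. With more than $n+1$ groups, maximizing any fixed monotone and convex social preference over the sample welfare averages has worst-case expected harm at least $1/4$. This includes the utilitarian, Gini, maximin and leximin rules.

Our estimation guarantees also cover probabilistic policies and any uniformly estimable fairness criterion. If the criterion can object to a Pareto improvement, as parity criteria do, harm is measured only against alternatives that are at least as fair.

Section 2 states the decision problem, Section 3 presents the estimators, Section 4 gives the guarantees, and Section 5 concludes. Proofs are in the Appendix.

### 1.1 Related Literature

We build on the theory of statistical treatment rules (Manski, 2004; Kitagawa and Tetenov, 2018; Athey and Wager, 2021), and most directly on Viviano and Bradic (2024). In classification, Martinez et al. (2020) propose the population target we study, a maximin predictor on the Pareto frontier. Diana et al. (2021) observe that exact lexicographic fairness is unstable and prove generalization for a relaxed notion. Han et al. (2026) obtain root-$n$ guarantees for a maximin bargaining criterion. Liang et al. (2021) introduce the fairness–accuracy frontier, whose estimation is studied by Liu and Molinari (2024) and Fallah et al. (2025). To our knowledge, this literature does not determine how large a Pareto improvement must be left unexploited when groups are many.

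Guarantees for rich families of overlapping groups originate with Kearns et al. (2018) and Hébert-Johnson et al. (2018). Multi-group learning has sample complexity polynomial in $v$, $\log K$ and the inverse accuracy (Rothblum and Yona, 2021; Tosh and Hsu, 2022; Okoroafor, 2026). Those learners may leave the benchmark class. Here the class encodes legal and economic constraints, so the policy must stay inside it.

The proofs borrow several ideas. Our estimate of harm adapts the efficiency test of Benson (1978). Sampling and reweighting constraints goes back to Haussler and Welzl (1987) and Clarkson (1995). One of our sampling arguments resembles random playout in online learning (Rakhlin et al., 2012). The logarithm in the first rate comes from the norm of triangular truncation (Kwapień and Pełczyński, 1970).

## 2 Decision Making with Many Groups

Each unit has covariates $X\in\mathcal X$, potential outcomes $Y(0),Y(1)$, a treatment $D\in\{0,1\}$, and an outcome $Y=Y(D)$. The vector $S\in\{0,1\}^K$ records membership in $K\ge2$ possibly overlapping groups. We observe $n$ independent copies of $(X,S,D,Y)$ and write $\tau=Y(1)-Y(0)$.

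**Assumption 2.1.** $|Y(d)|\le1/2$ for $d\in\{0,1\}$, and $P(S_g=1)\ge p$ for all $g$, where $p\in(0,1/2]$.

### 2.1 Welfare and Harm

Let $\Pi$ be a class of policies $\pi:\mathcal X\to[0,1]$. The welfare of group $g$ is
$$W_g(\pi)=\mathbb E[\tau\,\pi(X)\mid S_g=1],\qquad g=1,\dots,K.$$
Let $U(\pi)$ measure unfairness, and write $W_0=-U$. The index $g$ ranges over $1,\dots,K$ unless stated otherwise.

**Definition 2.1 (Harm).** The harm of $\pi$ to group $g$ is
$$H_g(\pi)=\sup\big\{W_g(\pi')-W_g(\pi):\ \pi'\in\Pi,\ W_h(\pi')\ge W_h(\pi)\text{ for }h=0,\dots,K\big\}\in[0,1].$$

Suppose $U$ is a nonincreasing function of group welfares, as is the *maximin* criterion $U=-\min_gW_g$. Then the constraint $h=0$ is redundant, and $\pi$ is Pareto optimal exactly when $\max_gH_g(\pi)=0$. For other criteria, the definition counts only the improvements that do not increase unfairness.

**Example 2.1 (Weighted welfare does not control harm).** Take two disjoint groups and the maximin criterion. Let $\tau=0$ in group 1 and $\tau=1$ in group 2, and allow all policies. Treating nobody is within $\varepsilon$ of maximizing $(1-\varepsilon)W_1+\varepsilon W_2$. Its harm to group 2 equals one.

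### 2.2 Decision Problem

A *rule* $\hat\pi$ maps the sample, and possibly independent randomness, to $\Pi$. All selections are taken to be measurable. We consider two risks:
$$\mathrm{Risk}^{\rm all}(\hat\pi)=\mathbb E\Big[\max_gH_g(\hat\pi)\Big],\qquad \mathrm{Risk}^{\rm each}(\hat\pi)=\max_g\mathbb E\big[H_g(\hat\pi)\big].$$

The first asks that the realized policy be nearly Pareto optimal. The second is a group-by-group version of expected regret. To interpret it, suppose an oracle who knows $P$ replaces each realized policy by an improvement in the sense of Definition 2.1. No group's expected welfare can then rise by more than $\mathrm{Risk}^{\rm each}$.

Let $\mathcal P$ be the set of distributions satisfying Assumption 2.1 in which $D$ is a fair coin independent of $(X,S,Y(0),Y(1))$. Under $\mathcal P$, we estimate welfare by
$$\hat W_g(\pi)=\frac{\sum_iS_{g,i}\,\Gamma_i\,\pi(X_i)}{\sum_iS_{g,i}},\qquad\Gamma_i=2(2D_i-1)Y_i\in[-1,1],\tag{1}$$
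with $0/0=0$. The natural approach is to rank these estimates by a social preference.

**Proposition 2.1 (Fixed social preferences fail).** Let $K\ge n+2$, let $U$ be maximin, and let $\Pi$ consist of treating nobody and treating everybody. Let $\succsim$ be a complete and transitive preference on $[-1,1]^K$ that does not depend on the data. Assume that its upper contour sets are convex and that raising every coordinate is strictly preferred. If $\hat\pi$ always selects a $\succsim$-best vector of estimates (1), then $\mathrm{Risk}^{\rm each}(\hat\pi)\ge1/4$ for some $P\in\mathcal P$.

## 3 Targeting without Harm: Estimation

Our rules accept any estimates $\hat W_0,\dots,\hat W_K$, including doubly robust ones from observational data. Their other inputs are an error bound $\delta>0$, a tolerance $r$, and a *reference policy* $\tilde\pi\in\Pi$. The reference may depend on the data. It could be the status quo, a minimizer of estimated unfairness, or the estimator of Viviano and Bradic (2024).

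**Assumption 3.1.** $6\delta\le r\le1$; $\hat W_g\in[-1,1]$ for $g\ge1$; and the set $\hat{\mathcal W}=\{(\hat W_0(\pi),\dots,\hat W_K(\pi)):\pi\in\Pi\}$ is compact.

Let $\mathcal E$ be the event that $|\hat W_g(\pi)-W_g(\pi)|\le\delta$ for all $\pi\in\Pi$ and $g=0,\dots,K$.

### 3.1 Estimated Harm

We estimate harm with slack in the constraints:
$$\hat H_g(\pi)=\max\big\{\hat W_g(\pi')-\hat W_g(\pi):\ \pi'\in\Pi,\ \hat W_h(\pi')\ge\hat W_h(\pi)-2\delta\text{ for }h=0,\dots,K\big\}\in[0,2].\tag{2}$$
Define the shortfall from the reference by $\phi(\pi)=\max_{0\le g\le K}\{\hat W_g(\tilde\pi)-\hat W_g(\pi)\}$. For a probability vector $\alpha$ on the groups, let $\pi(\alpha)$ maximize
$$Q_\alpha(\pi)=\sum_g\alpha_g\hat W_g(\pi)-\frac2r\,\phi(\pi).\tag{3}$$

### 3.2 Optimization: Random Committees

Given a distribution $\sigma$ on the groups, draw a committee $g_1,\dots,g_m$ independently from $\sigma$. Let $e_g$ be the $g$th unit vector. We turn the committee into weights in one of two ways.

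*Harmonic weights.* Take $m=\lceil r/\delta\rceil$ and $h_m=\sum_{i\le m}1/i$, and set
$$\alpha=\frac1{h_m}\sum_{i=1}^m\frac{e_{g_i}}{i}.$$

*Blended weights.* Take $\rho=(\delta/(pr))^{1/3}$ and $m=\lceil1/(p\rho^2)\rceil$. Draw $j$ independently and uniformly from $\{0,\dots,m-1\}$, and set
$$\alpha=\alpha^{(j)}=\frac1m\Big(\sum_{i=1}^je_{g_i}+(m-j)\sigma\Big).$$

**Rule 1 (Random committees).** Fix one weighting scheme and let $T=\lceil2\log K/\delta^2\rceil$. For $t=1,\dots,T$:

1. Set $\sigma_{t,g}\propto\exp\big(\delta\sum_{s<t}\hat H_g(\pi_s)\big)$.
2. Draw weights $\alpha$ from $\sigma_t$ and set $\pi_t=\pi(\alpha)$.

Output one of $\pi_1,\dots,\pi_T$ uniformly at random.

Groups harmed in earlier rounds are thus more likely to sit on later committees. Two further rules protect all groups at once.

**Rule 2 (Equal weights).** Output $\pi(\alpha)$ for $\alpha=(1/K,\dots,1/K)$.

**Rule 3 (Improvement path).** Let $q=\lfloor r/(6\delta)\rfloor$ and $\pi_0=\tilde\pi$. For $i=1,\dots,3q$, let $g_i$ maximize $\hat H_g(\pi_{i-1})$, and let $\pi_i$ attain the corresponding maximum in (2). Output the policy $\pi_{i-1}$ with the smallest value of $\hat H_{g_i}(\pi_{i-1})$.

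**Remark 1 (Computation).** Rule 1 solves $(K+1)T$ programs of the forms (2) and (3). A grid of mesh $n^{-1/2}$ over the weights would have a size exponential in $K$ for $K\le\sqrt n$. With the estimates (1), linear eligibility scores and maximin fairness, each program is a mixed-integer linear program.

## 4 Theoretical Analysis

### 4.1 Guarantees on Fairness and Harm

The next two theorems allow any unfairness criterion and any policy class satisfying Assumption 3.1. We write $\mathbb E_*$ for expectation over the rule's own randomness, given the sample.

**Theorem 4.1 (Harm to each group).** Let Assumptions 2.1 and 3.1 hold. On $\mathcal E$, the output of Rule 1 always satisfies
$$U(\hat\pi)\le U(\tilde\pi)+r+2\delta,\qquad W_g(\hat\pi)\ge W_g(\tilde\pi)-r-2\delta\quad\text{for all }g.\tag{4}$$
Moreover, on $\mathcal E$:

(i) With harmonic weights, if $\hat{\mathcal W}$ has at most $N$ elements,
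$$\max_g\mathbb E_*[H_g(\hat\pi)]\le13\,(2+\log N)\,\frac\delta r\log\frac r\delta .$$

(ii) With blended weights,
$$\max_g\mathbb E_*[H_g(\hat\pi)]\le18\Big(\frac{\delta}{pr}\Big)^{1/3}.$$

Neither bound involves $K$ except through the estimates. By (4), the reference policy's guarantees on fairness and on weighted welfare carry over to $\hat\pi$, up to $r+2\delta$.

**Theorem 4.2 (Harm to all groups).** Let Assumptions 2.1 and 3.1 hold. On $\mathcal E$, Rules 2 and 3 satisfy (4) and, respectively,
$$\max_gH_g(\hat\pi)\le\frac{7K\delta}r,\qquad\max_gH_g(\hat\pi)\le\frac{76}{\sqrt p\,\log(r/\delta)}.$$

### 4.2 Upper and Lower Bounds: Minimax Rates

Now let $U$ be maximin. Call a rule *$r$-fair* if $\mathbb E[U(\hat\pi)]-\inf_\Pi U\le r$ for every $P\in\mathcal P$. Define
$$R^{\rm all}=\sup_{(\mathcal X,\Pi)}\ \inf_{\hat\pi\ r\text{-fair}}\ \sup_{P\in\mathcal P}\ \mathrm{Risk}^{\rm all}(\hat\pi),$$
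and define $R^{\rm each}$ in the same way. The outer supremum is over pointwise measurable classes of deterministic policies with VC dimension at most $v$. Rules know the class and may randomize.

**Theorem 4.3 (Minimax harm).** There are constants $c,C>0$, depending only on $p$, with the following property. Let $K\ge7$, $v\ge C\log(nK)$, $\delta_n=\sqrt{v/n}$ and $C\delta_n\le r\le1$. Then
$$c\min\Big\{\frac{K\delta_n}r,\frac1{\log(r/\delta_n)}\Big\}\le R^{\rm all}\le C\min\Big\{\frac{K\delta_n}r,\frac1{\log(r/\delta_n)}\Big\},$$
$$c\,\frac{\delta_n}r\min\Big\{K,\ v,\ \Big(\frac r{\delta_n}\Big)^{2/3}\Big\}\le R^{\rm each}\le C\,\frac{\delta_n}r\min\Big\{K,\ v\log^2n,\ \Big(\frac r{\delta_n}\Big)^{2/3}\Big\}.$$
If $r\ge1/128$, the lower bounds hold for all rules, whether $r$-fair or not.

The theorem describes the trade-off between fairness and efficiency: a smaller tolerance $r$ magnifies the estimation error to $\delta_n/r$. Taking $r=1$, $K=\lceil\sqrt n\rceil$ and $v=\lceil C\log(nK)\rceil$ separates the two risks.

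**Corollary 1.** For all large $n$, there is a problem with $\lceil\sqrt n\rceil$ groups and a class of VC dimension $O(\log n)$ in which every rule satisfies
$$\sup_{P\in\mathcal P}\mathrm{Risk}^{\rm all}(\hat\pi)\gtrsim1/\log n.$$
In the same problem, Rule 1 with harmonic weights has $\sup_{P\in\mathcal P}\mathrm{Risk}^{\rm each}(\hat\pi)\lesssim(\log n)^{7/2}/\sqrt n$.

Hence no sample size polynomial in $v$, $\log K$ and $1/\varepsilon$ guarantees $\mathrm{Risk}^{\rm all}\le\varepsilon$ for all classes.

The lower bound arranges policies in a cycle. Each step gives one group a gain of order $1/\log K$ and costs every other group about $K$ times less. Sampling error leaves a little welfare unused, and this suffices to pay for one more step from whichever policy was chosen.

**Remark 2 (Classification).** In the lower-bound distributions, $\tau=\Gamma\in\{-1,1\}$ is observed. The accuracy in group $g$ of a classifier $\pi$ for the label $1\{\tau=1\}$ is $W_g(\pi)$ plus a term that does not depend on $\pi$. The lower bound in Corollary 1 therefore also applies to learning a Pareto optimal classifier within a class.

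## 5 Conclusion

With many overlapping groups, the feasibility of "first do no harm" depends on how the promise is stated. For deterministic VC classes, each group can be protected in expectation at nearly the parametric rate, given a fixed fairness tolerance and up to factors polynomial in $v$ and $\log K$. Protecting all groups in the realized policy can require exponentially more data.

Our lower bounds concern worst-case deterministic classes. We do not know whether convex classes of probabilistic policies admit a sample size polynomial in $v$, $\log K$ and $1/\varepsilon$ for $\mathrm{Risk}^{\rm all}$. The logarithmic gap for $R^{\rm each}$ also remains open.

## Appendix A: Main Proofs

In $L^2(P)$, let $A_g=S_g/P(S_g=1)$ and $B_\pi=\tau\pi(X)$. By Assumption 2.1,
$$W_g(\pi)=\langle A_g,B_\pi\rangle,\qquad\|A_g\|\le p^{-1/2},\qquad\|B_\pi\|\le1.\tag{A.1}$$

### A.1 Auxiliary Lemmas

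Lemmas A.1–A.3 use Assumptions 2.1 and 3.1 and hold the sample fixed. Write $f(\alpha)=\max_\pi Q_\alpha(\pi)$ and $\hat H_\sigma=\sum_g\sigma_g\hat H_g$.

**Lemma A.1.** For all $\alpha$, $\pi$ and $g$:

(i) $\phi(\pi(\alpha))\le r$.

(ii) $f(\alpha)\ge Q_\alpha(\pi)+\alpha_g\hat H_g(\pi)-6\delta/r$. In particular, $\alpha_g\hat H_g(\pi(\alpha))\le6\delta/r$.

(iii) On $\mathcal E$, $H_g(\pi)\le\hat H_g(\pi)+2\delta$, and $\phi(\hat\pi)\le r$ implies (4).

*Proof.* (i) We have $1-(2/r)\phi(\pi(\alpha))\ge f(\alpha)\ge Q_\alpha(\tilde\pi)\ge-1$.

(ii) Let $\pi'$ attain (2). Passing from $\pi$ to $\pi'$ changes the weighted sum in (3) by at least $\alpha_g\hat H_g(\pi)-2\delta$. It raises $\phi$ by at most $2\delta$. Finally, $2\delta+4\delta/r\le6\delta/r$.

(iii) On $\mathcal E$, estimated and true differences between two policies differ by at most $2\delta$. Every $\pi'$ allowed in Definition 2.1 is therefore allowed in (2), and both claims follow. ∎

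**Lemma A.2 (Harmonic committees).** If $|\hat{\mathcal W}|\le N$, harmonic weights drawn from any $\sigma$ satisfy
$$\mathbb E_*[\hat H_\sigma(\pi(\alpha))]\le12\,(2+\log N)\frac\delta r\log\frac r\delta.$$

*Proof.* Put $\eta=6h_m\delta/r$, so that $m\eta\ge2$. Say that $\pi$ *passes* if $\hat H_{g_i}(\pi)\le i\eta$ for all $i\le m$. Since $\alpha_{g_i}\ge1/(ih_m)$, Lemma A.1(ii) shows that $\pi(\alpha)$ passes.

For $x\in[0,2]$ we have $\sum_{i\le m}1\{x>i\eta\}\ge x/\eta-1$. A fixed $\pi$ therefore passes with probability
$$\prod_{i=1}^m\Big(1-\sigma\{g:\hat H_g(\pi)>i\eta\}\Big)\le\exp\big(1-\hat H_\sigma(\pi)/\eta\big).$$
The values $\hat H_g(\pi)$ depend on $\pi$ only through its point in $\hat{\mathcal W}$. A union bound gives, for $s\ge0$,
$$P_*\big(\hat H_\sigma(\pi(\alpha))\ge\eta(1+\log N+s)\big)\le e^{-s}.$$
The expectation is thus at most $\eta(2+\log N)$. Since $r/\delta\ge6$, we have $h_m\le1+\log(2r/\delta)\le2\log(r/\delta)$. ∎

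**Lemma A.3 (Blended committees).** On $\mathcal E$, blended weights drawn from any $\sigma$ satisfy $\mathbb E_*[\hat H_\sigma(\pi(\alpha))]\le15\rho$.

*Proof.* The sequence $\alpha^{(0)}=\sigma,\alpha^{(1)},\dots,\alpha^{(m)}$ is a martingale, and $\alpha^{(j+1)}$ puts weight at least $1/m$ on $g_{j+1}$. Write $\pi^j=\pi(\alpha^{(j)})$. By Lemma A.1(ii),
$$f(\alpha^{(j+1)})\ge Q_{\alpha^{(j+1)}}(\pi^j)+\frac1m\hat H_{g_{j+1}}(\pi^j)-\frac{6\delta}r .$$
Given $g_1,\dots,g_j$, the first term on the right has mean $f(\alpha^{(j)})$, because $Q_\alpha$ is affine in $\alpha$. The second has mean $\hat H_\sigma(\pi^j)/m$. Summing over $j$ gives
$$\frac1m\sum_{j=0}^{m-1}\mathbb E_*[\hat H_\sigma(\pi^j)]\le\mathbb E_*[f(\alpha^{(m)})]-f(\sigma)+\frac{6m\delta}r .$$
By $\mathcal E$ and (A.1),
$$f(\alpha^{(m)})-f(\sigma)\le\sup_\pi\sum_g(\alpha^{(m)}_g-\sigma_g)\hat W_g(\pi)\le2\delta+\Big\|\frac1m\sum_{i=1}^mA_{g_i}-\sum_g\sigma_gA_g\Big\|.$$
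By independence, the squared norm has mean at most $1/(mp)\le\rho^2$.

Since $1/(p\rho^2)=p^{-1/3}(r/\delta)^{2/3}\ge1$, we have $m\le2/(p\rho^2)$ and hence $m\delta/r\le2\rho$. Also $\delta\le\rho$. The total is at most $2\rho+\rho+12\rho$. ∎

The remaining lemmas build the hard distributions.

**Lemma A.4.** Fix a law for $X$ and measurable functions $c_1,\dots,c_K:\mathcal X\to[-1,1]$. Let $\tau$ be a fair sign, $V$ uniform on $[0,1]$, and $D$ a fair coin, with $X,\tau,V,D$ independent. Set
$$Y(d)=(2d-1)\tau/2,\qquad S_g=1\{V\le(1+\tau c_g(X))/2\}.$$
The resulting law belongs to $\mathcal P$, every group has probability $1/2$, and $W_g(\pi)=\mathbb E[c_g(X)\pi(X)]$.

*Proof.* We have $\mathbb E[S_g\mid X]=1/2$ and $\mathbb E[\tau S_g\mid X]=c_g(X)/2$. ∎

Consider a probability space $\Omega$, functions $\bar c_1,\dots,\bar c_k:\Omega\to[-1,1]$, and a countable class $\Psi$ of deterministic policies on $\Omega$. Write $x_g(\psi)=\mathbb E[\bar c_g\psi]$. We call this a *$(k,a)$-block* if every $\psi\in\Psi$ has a nonempty set $J(\psi)$ of indices such that, for each $g\in J(\psi)$, some $\psi'\in\Psi$ satisfies
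$$x_g(\psi')\ge x_g(\psi)+a,\qquad x_h(\psi')\ge x_h(\psi)-6a/k\quad\text{for all }h\le k.\tag{A.2}$$

**Lemma A.5 (Two blocks).**

(i) For $k=2^L$ with $L\ge1$, there is a block with $a=1/(4(L+1))$ and VC dimension at most $L$.

(ii) For $k\ge6$, there is a block with $a\ge1/(7\sqrt k)$, VC dimension at most $k+1$, and $|J(\psi)|\ge k/3$ for every $\psi$.

*Proof.* (i) In this part, label both policies $i$ and groups $g$ by $0,\dots,k-1$. Write their binary digits as $i_1\dots i_L$ and $g_1\dots g_L$, most significant first. A point of $\Omega$ has the following independent components: a level $j$ uniform on $\{0,\dots,L\}$, a number $\xi$ uniform on $\{0,\dots,k-1\}$, and a fair sign $\chi(w)$ for each binary string $w$ of length at most $L$. Define
$$\begin{aligned}j=0:&\qquad\psi_i=1\{\xi<i\},&&\bar c_g=-\tfrac12;\\ j\ge1:&\qquad\psi_i=\tfrac12\big(1+\chi(i_1\dots i_j)\big),&&\bar c_g=-g_j\,\chi(g_1\dots g_{j-1}0).\end{aligned}$$
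At level $0$, the mean of $\bar c_g\psi_i$ is $-i/(2k)$. At level $j\ge1$, the mean is $-1/2$ if $i$ and $g$ first differ at digit $j$ with $i_j=0$ and $g_j=1$. Otherwise it is zero. Hence
$$x_g(\psi_i)=-2a\Big(1\{i<g\}+\frac ik\Big)=-\frac{2a}k\Big(\big((i-g)\bmod k\big)+g\Big).$$
Replace $i$ by $i'=(i+1)\bmod k$. Group $g=i'$ gains $2a(k-1)/k\ge a$, and every other group loses $2a/k$. The class has $k$ members, so its VC dimension is at most $L$.

(ii) Let $\omega=(\omega_0,\dots,\omega_k)$ be standard Gaussian and $\bar c_g=\operatorname{sign}(\omega_g)$. Let $\mathcal Z$ be the set of rational $z\in[-1,1]^k$ with $\sum_gz_g=0$. For $z\in\mathcal Z$, put
$$\gamma_g=\sin(z_g/\sqrt k),\qquad\gamma_0=\Big(1-\sum_{g=1}^k\gamma_g^2\Big)^{1/2},\qquad\psi_z=1\{\gamma^\top\omega>0\}.$$
These homogeneous linear scores have VC dimension at most $k+1$.

Write $\varpi=3.14\ldots$ for the circle constant. Sheppard's formula states that jointly Gaussian standard variables with correlation $s$ satisfy $\mathbb E[\operatorname{sign}(Z)1\{Z'>0\}]=\arcsin(s)/\varpi$. Thus $x_g(\psi_z)=2az_g$ with $a=1/(2\varpi\sqrt k)$.

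Since the coordinates of $z$ lie in $[-1,1]$ and sum to zero, at least $k/3$ of them are at most $1/2$. Let these form $J(\psi_z)$, and fix $g\in J(\psi_z)$. Symmetrically, the set $J'=\{h\ne g:z_h\ge-1/2\}$ has at least $k/3-1\ge k/6$ elements. Add $1/2$ to $z_g$, and subtract $1/(2|J'|)\le3/k\le1/2$ from each coordinate in $J'$. The new vector lies in $\mathcal Z$ and satisfies (A.2). ∎

### A.2 Proof of Proposition 2.1

The convex set $\{w:w\succsim0\}$ contains $0$ and does not meet the open negative orthant. By the separating hyperplane theorem, there is a probability vector $\alpha$ such that $w\succsim0$ implies $\alpha^\top w\ge0$.

Choose $g$ with $\alpha_g\le1/K$. Apply Lemma A.4 with $c_g=1$ and $c_h=0$ for $h\ne g$. Treating everybody has welfare vector $e_g$, so treating nobody has $H_g=1$.

Let $\hat w$ be the estimated welfare vector of treating everybody. All groups $h\ne g$ coincide. Their common numerator in (1) is distributed as $\mathrm{Bin}(2n,1/2)-n$, so it is negative with probability at least $1/4$. On that event, $\hat w_h\le-1/n$ for $h\ne g$, and
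$$\alpha^\top\hat w\le\frac1K-\frac{1-1/K}n<0.$$
Hence $0\succ\hat w$, and the rule treats nobody. ∎

### A.3 Proof of Theorem 4.1

Equation (4) follows from Lemma A.1(i) and (iii).

For any sequence of payoffs in $[0,2]$, exponential weights over $K$ actions with learning rate $\delta$ has regret at most $(\log K)/\delta+\delta T/2$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2, rescaled). By the choice of $T$, every realization satisfies
$$\frac1T\sum_t\hat H_g(\pi_t)\le\frac1T\sum_t\hat H_{\sigma_t}(\pi_t)+\delta\qquad\text{for all }g.$$
Apply Lemma A.2 or A.3 to each term on the right, conditionally on the earlier rounds. By Lemma A.1(iii), $\mathbb E_*[H_g(\hat\pi)]$ is at most the bound in that lemma plus $3\delta$. Since $3\delta\le2(\delta/r)\log(r/\delta)$ and $\delta\le\rho$, claims (i) and (ii) follow. ∎

### A.4 Proof of Theorem 4.2

For Rule 2, Lemma A.1 gives (4) and $H_g(\hat\pi)\le6K\delta/r+2\delta\le7K\delta/r$.

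For Rule 3, each step raises $\phi$ by at most $2\delta$. Thus $\phi(\hat\pi)\le6q\delta\le r$, which gives (4). Put $\varepsilon=\max_g\hat H_g(\hat\pi)-2\delta$, so that $\max_gH_g(\hat\pi)\le\varepsilon+4\delta$. Since $\delta\le1/\log(r/\delta)$, it suffices to prove $\varepsilon\le72p^{-1/2}/\log(r/\delta)$. We may assume $\varepsilon>0$.

On $\mathcal E$, step $i$ raises $W_{g_i}$ by at least $\varepsilon$, and no step lowers any $W_g$ by more than $4\delta$. Let $B_j=B_{\pi_j}$ for $1\le j\le3q$, and $B_j=0$ for all other integers $j$. Define
$$F_i=\sum_{t=0}^{q-1}\frac{B_{i+t}-B_{i-1-t}}{2t+1},\qquad i\in\mathbb Z.$$
For $q<i\le2q$, the path from $\pi_{i-1-t}$ to $\pi_{i+t}$ consists of step $i$ and $2t$ other steps. Since $4q\delta\le1$,
$$\langle A_{g_i},F_i\rangle\ge\sum_{t=0}^{q-1}\frac{\varepsilon-8t\delta}{2t+1}\ge\frac\varepsilon2\log(2q+1)-1.\tag{A.3}$$

The sequence $(F_i)$ is a convolution of $(B_j)$. Its Fourier multiplier at frequency $2x$ has modulus
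$$2\Big|\sum_{t=0}^{q-1}\frac{\sin((2t+1)x)}{2t+1}\Big|=2\big|s_{2q}(x)-\tfrac12s_q(2x)\big|\le6.$$
Here $s_M(x)=\sum_{j\le M}\sin(jx)/j$, and we used the classical bound $|s_M(x)|<2$ for all $M$ and $x$ (Gronwall, 1912). Parseval's identity gives $\sum_i\|F_i\|^2\le36\cdot3q$. Hence $\|F_i\|\le\sqrt{108}<11$ for some $i$ with $q<i\le2q$.

For this $i$, (A.1) and (A.3) give $\varepsilon\le24p^{-1/2}/\log(2q+1)$. The claim follows because $r/\delta<6(q+1)\le(2q+1)^3$. ∎

### A.5 Proof of Theorem 4.3: Upper Bounds

Use the estimates (1), with $\hat W_0=\min_g\hat W_g$. By Hoeffding's inequality, every group has at least $np/2$ sampled members, except with probability $Ke^{-np^2/2}$.

Given its number $n_g$ of members, the observations of group $g$ are i.i.d., and $\Gamma\pi(X)$ has mean $W_g(\pi)$. The expected uniform deviation of their sample means over $\Pi$ is at most a universal constant times $\sqrt{v/n_g}$ (Kitagawa and Tetenov, 2018, Lemmas A.1 and A.4). By the bounded difference inequality, the deviation exceeds its mean by $\sqrt{2s/n_g}$ with probability at most $e^{-s}$. Take $s=\log(2nK)$ and a union bound over groups. For $C$ large, $P(\mathcal E)\ge1-1/n$ with $\delta=C_1\delta_n$, where $C_1\ge1$ depends only on $p$.

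By Sauer's lemma, $|\hat{\mathcal W}|\le(n+1)^v$. Let $\tilde\pi$ maximize $\hat W_0$, and run the rules with tolerance $r/2$. Assumption 3.1 holds for $C$ large. Each rule has $\phi(\hat\pi)\le r/2$, so its regret on $\mathcal E$ is at most $r/2+2\delta$. Regret and harm never exceed one. Expected regret is therefore at most $r/2+2\delta+1/n\le r$, and each rule is $r$-fair.

Theorem 4.2 now gives the upper bound on $R^{\rm all}$. Theorem 4.1, together with the bound for Rule 2, gives the upper bound on $R^{\rm each}$. The additional $1/n$ from the complement of $\mathcal E$ is absorbed in the constant. ∎

### A.6 Proof of Theorem 4.3: Lower Bounds

Set
$$u=\lfloor v/2\rfloor,\qquad\beta=\tfrac12\sqrt{u/n},\qquad\kappa=\min\{1,128r\},\qquad\Delta=\frac{\beta}{8\kappa}.$$
Then $\beta\le1/2$, $\Delta\asymp\delta_n/r$ and $\Delta\le1/16$. Fix a $(k,a)$-block with $k\le K-1$ and VC dimension at most $v/2-1$. Put $\lambda=\min\{1,k\Delta/(6a)\}$, so that $6\lambda a/k\le\Delta$.

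*Step 1: Construction.* The covariate space has four disjoint strata, each of probability $1/4$. A policy is a triple $(\psi,t,y)\in\Psi\times[0,1]\times\{0,1\}^u$. For $\theta\in\{-1,1\}^u$, let $P_\theta$ be the law given by Lemma A.4 with the following functions.

| Stratum | Policy | $c_g$ for $g\le k$ | $c_g$ for $g>k$ |
|---|---|---|---|
| $\Omega$ | $\psi$ | $\lambda\bar c_g$ | $0$ |
| $x$ uniform on $[0,1]$ | $1\{x\le t\}$ | $1$ | $-\kappa$ |
| $j$ uniform on $\{1,\dots,u\}$ | $y_j$ | $\beta\theta_j$ | $\beta\theta_j$ |
| a single point | $1$ | $1$ | $-1$ |

The class is pointwise measurable, and its VC dimension is at most $(v/2-1)+1+u\le v$. With $b(y)=(\beta/u)\sum_j\theta_jy_j$,
$$4W_g=\begin{cases}\lambda x_g(\psi)+t+b(y)+1,&g\le k,\\-\kappa t+b(y)-1,&g>k.\end{cases}$$
The groups $g>k$ are always worst off. Let $y^\theta_j=1\{\theta_j=1\}$ and
$$\ell=b(y^\theta)-b(y)=\frac\beta u\,\#\{j:y_j\ne y_j^\theta\}.$$
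The maximin regret of $(\psi,t,y)$ is $(\kappa t+\ell)/4$.

*Step 2: Some welfare is left unused.* Only the third stratum depends on $\theta$, and there all the $S_g$ coincide. If $\theta$ and $\theta'$ differ in one coordinate, then
$$\mathrm{KL}(P_\theta^n,P_{\theta'}^n)=\frac n{4u}\,\beta\log\frac{1+\beta}{1-\beta}\le\frac{n\beta^2}u=\frac14 .$$
By Pinsker's inequality, their total variation distance is below $1/2$.

Draw $\theta$ uniformly, and let $(\psi,t,y)$ be the output of any rule. As in Assouad's lemma, each $y_j$ differs from $y_j^\theta$ with probability at least $1/4$. Thus $\mathbb E[\ell]\ge\beta/4$. Since $\ell\le\beta$, it follows that $P(\ell\ge\beta/8)\ge1/8$.

*Step 3: The unused welfare pays for a Pareto improvement.* For $g\in J(\psi)$, let $\psi'$ be as in (A.2).

Suppose first that $\kappa=1$. On the event $\ell\ge\beta/8=\Delta$, compare the output with $(\psi',t,y^\theta)$. Every $4W_h$ changes by at least $\ell-\Delta\ge0$, and $4W_g$ rises by at least $\lambda a$. No fairness requirement was used.

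Suppose next that $\kappa=128r<1$ and that the rule is $r$-fair. Then $\mathbb E[t]\le4r/\kappa=1/32$, so $P(t>1/2)\le1/16$. With probability at least $1/16$, both $t\le1/2$ and $\ell\ge\beta/8=\kappa\Delta$ hold. Compare the output with $(\psi',t+\Delta,y^\theta)$. For $h>k$, $4W_h$ changes by $\ell-\kappa\Delta\ge0$. For $h\le k$, it changes by at least $-\Delta+\Delta+\ell\ge0$. Again $4W_g$ rises by at least $\lambda a$.

In both cases, with probability at least $1/16$,
$$H_g(\hat\pi)\ge\frac{\lambda a}4=\frac14\min\Big\{a,\frac{k\Delta}6\Big\}\qquad\text{for every }g\in J(\psi).\tag{A.4}$$

*Step 4: Choice of block.* The worst-case risk over $\theta$ is at least its average, so it suffices to bound the average.

For $R^{\rm all}$, use Lemma A.5(i) with $k=2^L$ the largest power of two not exceeding $\min\{K-1,1/\Delta\}$. The VC condition holds because $L\le\log_2K\le v/2-1$. We have $a\gtrsim1/\log(1/\Delta)$ and $k\Delta\gtrsim\min\{K\Delta,1\}$. By (A.4),
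$$R^{\rm all}\gtrsim\min\{K\Delta,\ 1/\log(1/\Delta)\}.$$

For $R^{\rm each}$, use Lemma A.5(ii) with $k=\min\{K-1,\ \lfloor v/2\rfloor-2,\ \lfloor\Delta^{-2/3}\rfloor\}\ge6$. Then $a\ge1/(7\sqrt k)\ge k\Delta/7$. Since $|J(\psi)|\ge k/3$, (A.4) gives
$$\frac1k\sum_{g\le k}\mathbb E[H_g(\hat\pi)]\ge\frac1{16}\cdot\frac13\cdot\frac{k\Delta}{28}\gtrsim\Delta\min\{K,\ v,\ \Delta^{-2/3}\}.$$
Substituting $\Delta\asymp\delta_n/r$ completes the proof. ∎
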